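\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Pf}{\operatorname{Pf}}
\newcommand{\tO}{\tilde O}
\newcommand{\T}{{\mathsf T}}

\title{Lexicographic and Floating-Point Weights in Linear Matroid Parity,\\
and Rank-Maximal Matchings, in Matrix Multiplication Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the running time needed for weighted linear matroid parity can be bounded by the relative precision of the weights, however wide their range is.
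For distinct integer weights $w_1>\dots>w_k$, let $W=\max_i w_i/\gcd(w_1,\dots,w_i)$.
Given $m$ pairs of vectors in dimension $n$, our randomized algorithm finds a maximum-weight solution in $\tO(Wmn^{\omega-1})$ field operations.
Lexicographic weights have $W=1$, so a lexicographically maximal solution is found within the algebraic time bound for the unweighted problem, up to logarithmic factors and for any number of priority classes.
The theorem also improves the pseudo-polynomial bound for a maximum-weight solution by a factor of $n$, and it gives a $(1-\varepsilon)$-approximation for arbitrary weights in $\tO(\varepsilon^{-1}mn^{\omega-1})$ operations.
Furthermore, we find a rank-maximal matching of a general graph on $n$ vertices in $\tO(n^\omega)$ time, independently of the number of ranks.

\bigskip
\noindent\textbf{Keywords:} Linear matroid parity, Matching, Lexicographical maximality, Algebraic algorithm
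\end{abstract}

\section{Introduction}
Linear matroid parity is a common generalization of matching in general graphs and of linear matroid intersection.
For $m$ pairs of vectors in dimension $n$, Cheung, Lau and Leung \cite{CLL} solve its unweighted version in $O(mn^{\omega-1})$ field operations, where $\omega$ is the exponent of matrix multiplication.
The weighted version has been much more expensive.
The exact algorithm of Iwata and Kobayashi \cite{IK} uses $O(mn^3)$ arithmetic operations.
The algebraic approach \cite{CGM,CLL} uses $\tO(w_{\max}\,mn^{\omega})$, where $w_{\max}$ is the largest weight.

The dependence on $w_{\max}$ is most severe for \emph{rank-maximal} solutions \cite{Irving}, which maximize the numbers of elements taken from given priority classes in lexicographic order.
Such priorities correspond to exponentially large weights.
B\'erczi, Kir\'aly, Yamaguchi and Yokoi \cite{BKYY}, who call these solutions \emph{lex-maximal}, determined how dispersed the weights must be.
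For matching and matroid intersection, any ratio above $2$ between consecutive weights suffices, and $2$ does not.
They concluded by asking about matroid parity.

In this paper, we show that the same constant $2$ governs the precision needed to compute with linear matroid parity.
The effect of the heavier elements on the lighter ones is encoded by a matrix of power series.
If the remaining weights are at most $\theta$, all terms of order above $2\theta$ can be discarded (Lemma~\ref{lem:stable}).
This leads to an exact algorithm whose running time depends on the weights only through their relative precision (Theorem~\ref{thm:parity}).
For graphs, where $m$ may be quadratic in $n$, a further reduction yields a lex-maximal matching in $\tO(n^\omega)$ time (Theorem~\ref{thm:graph}).

The closest earlier results are as follows.
For linear matroid intersection, Harvey \cite{H07} and Huang, Kakimura and Kamiyama \cite{HKK} obtained bounds of about $w_{\max}\,mn^{\omega-1}$.
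Theorem~\ref{thm:parity} extends this bound to parity and replaces $w_{\max}$ by a parameter that can be exponentially smaller.
Dudeja and Grilnberger \cite{DG} reduce the range of the weights in matroid parity, at the price of an approximation.
For rank-maximal bipartite matching, Irving et al.\ \cite{Irving} gave the bound $O(\min\{n+C,C\sqrt n\}\,m)$, where $C$ is the largest rank used.
In general graphs one can run Gabow's algorithm \cite{Gabow} on exponential weights, with $O(n(m+n\log n))$ arithmetic operations.
Both bounds are cubic on dense graphs with many ranks.
So is one cardinality computation for each of $n$ ranks, even with the almost-linear algorithm of \cite{OAI}.
The $\tO(w_{\max}\,n^\omega)$ bound of Cygan, Gabow and Sankowski \cite{CGS} is exponential in the number of ranks.

We use the Pfaffian formulation of Lov\'asz \cite{Lovasz}.
The idea of recursively maintaining small blocks of an inverse matrix comes from \cite{MS,H09,CLL}.
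Bounding the effect of a rounding error on the whole remaining computation at once, and not step by step, is familiar from $p$-adic computation \cite{CRV}.

\section{Results}
Let $K$ be a field.
A \emph{weighted linear matroid parity instance} consists of a set $E$ of $m$ \emph{lines} and a weight function $w\colon E\to\mathbb Z_{>0}$.
A line $e$ is a pair of vectors $a_e,b_e\in K^n$.
A set $X\subseteq E$ is a \emph{matching} if its $2|X|$ vectors are linearly independent.
Matchings in a graph arise by taking the unit vectors $\chi_u,\chi_v$ for each edge $uv$.
For $F\subseteq E$, we write $\opt(F)$ for the maximum weight of a matching in $F$.

Let $w_1>\dots>w_k$ be the values of $w$, and let $E_i$ be the set of lines of weight $w_i$.
The \emph{profile} of $X$ is $(|X\cap E_1|,\dots,|X\cap E_k|)$.
A matching is \emph{lex-maximal} if its profile is lexicographically largest, a notion that depends only on the ordered partition $E_1,\dots,E_k$.
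Define the \emph{precision} of $w$ as
\[
W=\max_{1\le i\le k}\frac{w_i}{g_i},\qquad\text{where } g_i=\gcd(w_1,\dots,w_i).
\]
Thus each weight is measured only against the weights above it.

We fix any $\omega>2$ such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations.
The notation $\tO$ hides powers of $\log(mnW)$.
Random elements are drawn uniformly from a set $S\subseteq K$ whose size is a sufficiently large polynomial in $mn$.
If $K$ is too small, we pass to an extension of logarithmic degree.
``With high probability'' means with error at most $(mn)^{-c}$ for any prescribed constant $c$.
Besides the stated operations, the algorithms make $\tO(m)$ comparisons, divisions and gcd computations on the weights.

Our main theorem is the following.

\begin{theorem}\label{thm:parity}
A maximum-weight matching in a weighted linear matroid parity instance of precision $W$ can be found with high probability in $\tO(Wmn^{\omega-1})$ field operations.
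\end{theorem}

\begin{corollary}\label{cor:parity}
In linear matroid parity, each of the following can be found with high probability within the stated number of field operations.
\begin{enumerate}
\item A lex-maximal matching, for any number of classes: $\tO(mn^{\omega-1})$.
\item A maximum-weight matching: $\tO(w_1mn^{\omega-1})$.
\item A maximum-weight matching, if every weight has the form $a2^j$ with integers $0<a<2^b$ and arbitrary $j\ge0$: $\tO(2^bmn^{\omega-1})$.
\item For arbitrary weights and $0<\varepsilon<1$, a matching that is exactly optimal for some $w'$ with $(1-\varepsilon)w\le w'\le w$, and hence has weight at least $(1-\varepsilon)\opt(E)$: $\tO(\varepsilon^{-1}mn^{\omega-1})$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (1), put $w_i=n^{k-i}$, so that $W=1$.
A matching has at most $n/2$ lines, so the order by weight is the lexicographic order.
(All quotients of these weights are known, so the weights need not be written down.)
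For (2), we have $W\le w_1$.
For (3), if $2^{p-1}\le w_i<2^p$, then every weight that is at least $w_i$ is divisible by $2^{\max\{0,p-b\}}$, so $W<2^b$.
For (4), round every weight down to $b=\lceil\log_2(1/\varepsilon)\rceil+1$ significant binary digits and apply (3).
\end{proof}

For graphs, the factor $m$ in (1) can be replaced by $n$.

\begin{theorem}\label{thm:graph}
Let $G$ be a simple graph on $n$ vertices, not necessarily bipartite, with an ordered partition of its edges into any number of classes.
A lex-maximal matching of $G$ can be found with high probability in $\tO(n^\omega)$ time.
\end{theorem}

We remark that these results concern matchings of unrestricted size, as in \cite{BKYY}.
Optimization over perfect matchings or parity bases, which \cite{Gabow,IK} also handle, is not covered with the same bounds.
The usual reduction adds a large constant to every weight, and this increases $W$.

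\section{Proofs}
We work over the field $K((s))$ of formal Laurent series.
For a series or a matrix $A$, let $\nu(A)$ be the smallest exponent of $s$ that occurs in it, with $\nu(0)=\infty$.
We call $A$ \emph{integral} if $\nu(A)\ge0$.
A matrix is \emph{alternating} if it is skew-symmetric with zero diagonal, and we put $a\wedge b=ab^\T-ba^\T$.
We use the following standard expansion \cite{Lovasz,IW}.
For scalars $y_e$ and a set $I$ of coordinates of even size,
\begin{equation}\label{eq:pf}
\Pf\Bigl(\Bigl(\sum_{e}y_e\,a_e\wedge b_e\Bigr)[I]\Bigr)=\sum_{X:\,2|X|=|I|}\det D_{I,X}\prod_{e\in X}y_e .
\end{equation}
Here $[I]$ denotes the principal submatrix, and $D_{I,X}$ has the columns $a_e,b_e$ $(e\in X)$ restricted to $I$.

Each line $e$ is given a coefficient $x_e\in K$.
For square matrices $Z$ and $B$ with $I+ZB$ invertible, put
\[
Z*B=(I+ZB)^{-1}Z=Z(I+BZ)^{-1}.
\]
If $Z=N^{-1}$, then $Z*B=(N+B)^{-1}$.
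The proofs rest on the following definition and three lemmas.

\begin{definition}\label{def:chain}
A \emph{chain} is a sequence $C=((e_1,\theta_1),\dots,(e_q,\theta_q))$ of distinct lines with weights $\theta_1\ge\dots\ge\theta_q$ taken from $\{w_1,\dots,w_k\}$.
We allow $\theta_j\ne w(e_j)$.
Put $B_j=x_{e_j}s^{-\theta_j}a_{e_j}\wedge b_{e_j}$.
Starting with an alternating matrix $Z_0=Z$, the \emph{$j$-th update} forms $Z_j=Z_{j-1}*B_j$, and its \emph{gain} is $-\frac12\nu(\det(I+Z_{j-1}B_j))$.
\begin{itemize}
\item $Z$ is \emph{regular} for $C$ if $Z_0,\dots,Z_q$ are defined and integral and all gains are nonnegative.
\item A matrix is \emph{reachable} from $Z$ along $C$ if it is obtained by performing the updates in order, where immediately before and after the $j$-th update one may add any alternating matrix $\Delta$ with $\nu(\Delta)>2\theta_j$.
\end{itemize}
\end{definition}

The gains will be the increases of the optimal value as lines are added, and the matrices $\Delta$ will be rounding errors.
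We say that a matrix is \emph{$w_i$-truncated} if all its exponents are multiples of $g_i$ in $[0,2w_i]$.
Each of its entries then has at most $2W+1$ coefficients.
For $j\ge i$, the number $g_j$ divides $g_i$, so dropping the exponents above $2w_j$ makes such a matrix $w_j$-truncated.

\begin{lemma}\label{lem:stable}
Let $Z$ be regular for a chain $CC'$, the concatenation of $C$ and $C'$.
Then every matrix reachable from $Z$ along $C$ is regular for $C'$, and its gains are those that $Z$ has on the part $C'$ of $CC'$.
Moreover, adding an alternating $\Delta$ with $\nu(\Delta)>2\theta$ preserves regularity and gains for every chain with weights at most $\theta$.
\end{lemma}

\begin{lemma}\label{lem:fast}
Let $C$ be a chain of $q\ge1$ lines in $K^d$ with weights $\theta_1\ge\dots\ge\theta_q$, and let $Z$ be $\theta_1$-truncated and regular for $C$.
A $\theta_q$-truncated matrix reachable from $Z$ along $C$ can be computed in $\tO(W(d+q)d^{\omega-1})$ field operations.
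\end{lemma}

In a graph with edge classes $E_1,\dots,E_k$, a \emph{star of class $i$} is a line $(\chi_r,y)$, where $r$ is a vertex and $y$ is supported on the neighbors of $r$ in $E_i$.

\begin{lemma}\label{lem:stars}
In the setting of Theorem~\ref{thm:graph}, one can construct in $\tO(n^\omega)$ time a set of $O(n\log n)$ stars over a prime field of polynomial size with the following property.
With high probability, some matching of these stars has the profile of a lex-maximal matching of $G$.
\end{lemma}

We shall often change coordinates.
Let $P$ be an integral matrix, not necessarily square.
Suppose that $a_e=P\hat a_e$ and $b_e=P\hat b_e$ with constant vectors $\hat a_e,\hat b_e$ for all lines of a chain.
Then each update has the form $B=P\hat BP^\T$, and $\hat Z=P^\T ZP$ satisfies
\begin{equation}\label{eq:restrict}
\det(I+\hat Z\hat B)=\det(I+ZB),\qquad \hat Z*\hat B=P^\T(Z*B)P .
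\end{equation}
Both identities follow from $\det(I+AA')=\det(I+A'A)$ and $A(I+A'A)^{-1}=(I+AA')^{-1}A$.
Hence, if $Z$ is regular, so is $\hat Z$, with the same gains.
When the columns of $P$ form a basis of the $K$-span of the vectors of a set $F$ of lines, we call $\hat Z$ the \emph{restriction} of $Z$ to $F$.

We first derive the two theorems and then prove the lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:parity}]
By passing to the span of the input vectors and adding a coordinate if necessary, we may assume that $n$ is even and $n\le2m$.
Choose the coefficients $x_e$ and the entries above the diagonal of an alternating matrix $J\in K^{n\times n}$ independently from $S$.

\medskip\noindent\emph{The meaning of the gains.}
Fix a chain of length $q$, independently of these choices.
Let $o_j$ be the maximum weight of a matching among its first $j$ lines, under the weights of the chain, and let $N_j=J+B_1+\dots+B_j$.
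Apply \eqref{eq:pf}, regarding $J$ as a combination of auxiliary lines $(\chi_u,\chi_v)$ of weight zero.
It shows that every principal sub-Pfaffian of $N_j$ has valuation at least $-o_j$.
Every matching can be completed to a basis by auxiliary lines.
Hence the coefficient of $s^{-o_j}$ in $\Pf N_j$ is a nonzero polynomial of degree $n/2$ in the random elements.
By the Schwartz--Zippel lemma, with probability at least $1-(q+1)n/|S|$ we have $\nu(\Pf N_j)=-o_j$ for all $j=0,\dots,q$.

Each off-diagonal entry of $N_j^{-1}$ is, up to sign, a principal sub-Pfaffian divided by $\Pf N_j$.
So in this event $N_j^{-1}$ is integral.
Therefore
\begin{equation}\label{eq:gain}
\text{$J^{-1}$ is regular for the chain, and its $j$-th gain is $o_j-o_{j-1}$.}
\end{equation}

\medskip\noindent\emph{The solution to be computed.}
Order the lines as $f_1,\dots,f_m$ by nonincreasing weight, and consider the following deterministic process.
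Start with $Y=\emptyset$.
For $j=m,\dots,1$, add $f_j$ to $Y$ if it belongs to every maximum-weight matching of $\{f_1,\dots,f_j\}\cup Y$, and discard it otherwise.
The optimal value of the set of undiscarded lines never changes, and every optimal matching of this set contains $Y$.
Thus the final $Y$ is a maximum-weight matching of $E$.

At any step, raising the weights of lines in $Y$ does not change the family of optimal matchings.
Indeed, each optimal matching receives the entire increase, and no other matching receives more.
So the decision on $f_j$ may be made with arbitrarily raised weights on $Y$.

\medskip\noindent\emph{The algorithm.}
The procedure $\textsc{Search}(F,Z)$ receives an interval $F$ of the ordered lines, whose first line has weight $\theta$, and a $\theta$-truncated matrix $Z$ restricted to $F$.
If $F=\{f\}$, it returns $\{f\}$ when the update $(f,\theta)$ has positive gain, and $\emptyset$ otherwise.
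If $|F|>1$, it splits $F$ into its first half $F'$ and its second half $F''$, and proceeds as follows.
\begin{enumerate}
\item Apply Lemma~\ref{lem:fast} to $Z$ and the chain $F'$ with its own weights.
Truncate the result at the first weight of $F''$, restrict it to $F''$, and call $\textsc{Search}$ on $F''$.
Let $Y''$ be the output.
\item Apply Lemma~\ref{lem:fast} to the original $Z$ and the chain $Y''$ \emph{with all weights raised to $\theta$}, or keep $Z$ if $Y''=\emptyset$.
Restrict the result to $F'$ and call $\textsc{Search}$ on $F'$.
Let $Y'$ be the output.
\item Return $Y'\cup Y''$.
\end{enumerate}
We start with $F=E$ and the restriction of $J^{-1}$.

\medskip\noindent\emph{Correctness.}
The leaves of the recursion are visited in the order $f_m,\dots,f_1$.
For the leaf $f_j$, concatenate the chains applied on the way from the root to it, and append $(f_j,w(f_j))$.
The weights are nonincreasing, so this is a chain.
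Before its last term it contains exactly the lines $f_1,\dots,f_{j-1}$ with their own weights and the previously selected lines with raised weights.

Let $C_j$ be the chain obtained in this way when all previous decisions agree with the deterministic process.
The chains $C_1,\dots,C_m$ do not depend on the random choices.
Hence \eqref{eq:gain} holds for all of them with probability at least $1-m(m+1)n/|S|$.
Assume this, and assume inductively that the decisions before $f_j$ agree with the process.
By Lemma~\ref{lem:stable} and \eqref{eq:restrict}, every matrix on the way to $f_j$ is regular for the remaining part of $C_j$, with unchanged gains.
In particular, the calls to Lemma~\ref{lem:fast} on this way are valid.
The gain found at the leaf is the increase of the optimum caused by adding $f_j$ last.
It is positive exactly when $f_j$ lies in every optimal matching, so the decision on $f_j$ agrees with the process as well.

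\medskip\noindent\emph{Running time.}
A call on $F$ works in dimension $d\le\min\{n,2|F|\}$.
By Lemma~\ref{lem:fast} it costs $\tO(W|F|n^{\omega-1})$ apart from its recursive calls, and this also covers the restrictions.
The recursion has $O(\log m)$ levels, and the intervals on each level are disjoint.
Inverting $J$ costs $O(n^\omega)=O(mn^{\omega-1})$.
In the unlikely event that a call to Lemma~\ref{lem:fast} breaks down, we stop and report failure.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
Apply Corollary~\ref{cor:parity}(1) to the stars of Lemma~\ref{lem:stars}, with fresh random elements.
In $\tO(n^\omega)$ time we obtain a matching of stars $(\chi_{r_1},y_1),\dots,(\chi_{r_\ell},y_\ell)$ whose profile is lexicographically at least that of every matching of $G$.

The vertices $r_j$ are distinct.
The matrix $(y_1,\dots,y_\ell)$ still has rank $\ell$ after the rows $r_1,\dots,r_\ell$ are deleted.
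A nonzero term of a nonzero $\ell\times\ell$ minor gives distinct vertices $v_1,\dots,v_\ell$ outside $\{r_1,\dots,r_\ell\}$ with $y_j(v_j)\ne0$.
Such vertices are found by one bipartite matching computation, in randomized time $\tO(n^\omega)$ \cite{MS,H09}.
Each $r_jv_j$ is an edge of the same class as its star.
These edges form a matching of $G$ with the same profile, which is therefore lex-maximal.
\end{proof}

\subsection{Stability: Proof of Lemma~\ref{lem:stable}}
It suffices to prove the last statement of the lemma.
The first follows by applying it to each added matrix in turn, with the part of the chain that remains at that moment.

Whenever $Z*B$ is defined, we have
\[
I+Z(B+B')=(I+ZB)(I+(Z*B)B').
\]
Hence $Z_j=Z*(B_1+\dots+B_j)$, and the first $j$ gains sum to $-\frac12\nu(\det(I+Z(B_1+\dots+B_j)))$.
So fix a partial sum $B=B_1+\dots+B_j$, and put $\tilde Z=Z+\Delta$.
We must show that $\det(I+\tilde ZB)$ and $\det(I+ZB)$ have the same valuation, and that $\tilde Z*B$ is integral.

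We know that $\nu(B)\ge-\theta$ and that $Z*B$ is integral.
Therefore the matrices
\[
(I+ZB)^{-1}=I-(Z*B)B\qquad\text{and}\qquad(I+BZ)^{-1}=I-B(Z*B)
\]
have valuation at least $-\theta$.
Now $I+\tilde ZB=(I+ZB)(I+H)$, where $H=(I+ZB)^{-1}\Delta B$ satisfies $\nu(H)\ge\nu(\Delta)-2\theta>0$.
Thus $\det(I+H)$ has valuation zero and $(I+H)^{-1}$ is integral.
This proves the assertion on determinants, and it shows that $\nu((I+\tilde ZB)^{-1})\ge-\theta$.
Finally,
\[
\tilde Z*B-Z*B=(I+\tilde ZB)^{-1}\,\Delta\,(I+BZ)^{-1}
\]
has valuation at least $\nu(\Delta)-2\theta>0$, so $\tilde Z*B$ is integral.
\qed

\begin{remark}
The constant $2$ cannot be lowered, as the tight example of \cite{BKYY} shows.
Take a path of three edges whose middle edge $uv$ has weight $\theta'$ and whose outer edges have weight $\theta$, where $\theta<\theta'<2\theta$.
Start from a generic $J^{-1}$ and perform the update for $uv$.
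The rows and columns $u,v$ then have valuation $\theta'$.
If we replace them by zero, both outer edges have gain zero, whereas their true gains sum to $2\theta-\theta'>0$.
\end{remark}

\subsection{Fast Updates: Proof of Lemma~\ref{lem:fast}}
We regard $w_i$-truncated entries as elements of the ring
\[
R_{w_i}=K[s^{g_i}]/(s^{2w_i+g_i}).
\]
Its operations, including exact division, cost $\tO(W)$ field operations by fast polynomial multiplication \cite{CK} and Newton iteration.
Of any two elements of this ring, one divides the other.
We need the following known fact on triangularization \cite{HM}, whose short proof we recall.

\begin{claim}\label{cl:tri}
Given a matrix $A$ over $R_{w_i}$ with at most $d$ rows and $h\le d$ columns, one can compute in $\tO(Wd^\omega)$ operations an invertible matrix $U$, and its inverse, such that $UA$ is zero below its first $h$ rows.
\end{claim}

\begin{proof}
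There is nothing to do unless $A$ has more than $h$ rows.
In that case append zero columns to make it square, and make it upper triangular as follows.
We solve two tasks by simultaneous recursion on half-size blocks: \emph{triangularizing} a square matrix, and \emph{merging} two stacked triangular matrices into a triangular matrix above a zero block.
To triangularize, we triangularize the two left blocks, merge them, and triangularize the lower right block.
To merge, we merge the two upper left blocks, triangularize the upper right block of the second matrix, and merge the three remaining triangular blocks on the right in two calls.
Two scalars are merged by a division.
Each task makes four half-size calls and a constant number of matrix products, so it takes $O(d^\omega)$ ring operations.
The inverse transformations are accumulated in the same way.
\end{proof}

The algorithm for the lemma is recursive.
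It uses the following explicit form of an update.
For $B=xs^{-\theta}a\wedge b$ and $z=a^\T Zb$, the Sherman--Morrison--Woodbury formula gives
\begin{equation}\label{eq:single}
\det(I+ZB)=(1-xs^{-\theta}z)^2,\qquad
Z*B=Z+\frac{x}{s^\theta-xz}\,(Za)\wedge(Zb).
\end{equation}
Every truncation below adds a matrix $\Delta$ that Definition~\ref{def:chain} permits, so Lemma~\ref{lem:stable} maintains regularity throughout.

\medskip\noindent\emph{Case 1: $d\le4q$.}
If $q=1$, we evaluate \eqref{eq:single} and truncate.
The gain is nonnegative, so the denominator has valuation at most $\theta_1$.
Hence only $O(W)$ coefficients of each series are needed.
If $q>1$, we recursively process the first half of $C$, truncate at the first weight of the second half, and recursively process the second half.

\medskip\noindent\emph{Case 2: $d>4q$.}
We separate a block of size at most $4q$ that contains all the changes.
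By a constant change of basis, arrange that all vectors of $C$ are supported on the first $h=2q$ coordinates.
Apply Claim~\ref{cl:tri} over $R_{\theta_1}$ to the lower left $(d-h)\times h$ block of $Z$.
Viewed as a polynomial matrix, $U$ has an invertible constant term.
Hence $P=\operatorname{diag}(I_h,U^\T)$ and $P^{-1}$ are integral, and $P$ fixes the vectors of $C$.
After truncation at $\theta_1$, the matrix $P^\T ZP$ has the form
\[
\begin{pmatrix}Z_{11}&Z_{12}&0\\ Z_{21}&Z_{22}&Z_{23}\\ 0&Z_{32}&Z_{33}\end{pmatrix}
\]
with block sizes $h$, $h$ and $d-2h$.

A matrix of this form maps every vector of $C$ to a vector supported on the first $2h$ coordinates.
By \eqref{eq:single}, an update therefore changes only the leading $2h\times2h$ block, and by \eqref{eq:restrict} it acts on that block as the same update.
A perturbation of the leading block extends by zeros to the whole matrix.
Both operations preserve the displayed form.
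Consequently, if we process the leading block by Case 1 and keep all other entries, we obtain a matrix reachable from $P^\T ZP$.

Finally, we undo the two changes of basis and truncate at $\theta_q$.
All factors are integral, so this product can be computed in $R_{\theta_q}$.
The changes of basis commute with the updates by \eqref{eq:restrict}, and they preserve the valuation of every perturbation.
The result is thus reachable from $Z$ along $C$.

\medskip
It remains to bound the cost.
The initial call costs $\tO(W(d+q)d^{\omega-1})$ apart from its calls on the two halves of the chain.
A later call on $q'$ lines has dimension $d'\le\min\{d,12q'\}$, because its parent has at most $3q'$ lines and splits them in Case 1.
Its own cost is therefore $\tO(Wq'd^{\omega-1})$.
Summing over the $O(\log q)$ levels proves the lemma.
\qed

\subsection{Matching: Proof of Lemma~\ref{lem:stars}}
Let $K$ be a prime field of sufficiently large polynomial size, and let $S=K$.
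We first describe lex-maximal profiles by linear algebra.
For alternating matrices $T_1,\dots,T_k\in K^{n\times n}$, define subspaces by $L_0=K^n$ and
\[
L_i=\{\,u\in L_{i-1}\mid u^\T T_iu'=0\text{ for all }u'\in L_{i-1}\,\}.
\]
Put $\rho_i=\dim L_{i-1}-\dim L_i$.
Let $t_1,\dots,t_k$ be indeterminates.
We say that $p\in\mathbb Z_{\ge0}^k$ \emph{occurs} if the monomial $t_1^{p_1}\cdots t_k^{p_k}$ has a nonzero coefficient in some principal sub-Pfaffian of $\sum_it_iT_i$.

\begin{claim}\label{cl:radical}
The lexicographically largest vector that occurs is $(\rho_1/2,\dots,\rho_k/2)$.
\end{claim}

\begin{proof}
By the minor summation formula \cite{IW}, $\Pf((P^\T TP)[I])=\sum_{I'}\det P[I',I]\,\Pf T[I']$.
Hence the set of vectors that occur is invariant under a change of basis.
Choose a basis $U_1\cup\dots\cup U_{k+1}$ such that $U_{i+1}\cup\dots\cup U_{k+1}$ is a basis of $L_i$ for each $i$.
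Then $|U_i|=\rho_i$ and $T_i[U_i]$ is nonsingular.

A nonzero term in the expansion of a sub-Pfaffian consists of disjoint pairs of basis vectors, each labeled by an index $i$ such that $T_i$ is nonzero on the pair.
Every pair labeled $1$ lies in $U_1$, so there are at most $\rho_1/2$ such pairs.
If there are exactly that many, all other pairs lie in $L_1$, and those labeled $2$ lie in $U_2$.
Continuing in this way, we see that no lexicographically larger vector occurs.
We also see that, in the sub-Pfaffian on $U_1\cup\dots\cup U_k$, the coefficient of $\prod_it_i^{\rho_i/2}$ is $\pm\prod_i\Pf T_i[U_i]\ne0$.
\end{proof}

Orient the edges of $G$ arbitrarily, choose $x_e\in K$ at random, and put
\[
T_i=\sum_{e=uv\in E_i}x_e\,\chi_u\wedge\chi_v .
\]
Let $p^*$ be the lex-maximal profile of $G$.
By \eqref{eq:pf}, every vector that occurs is the profile of a matching.
By the Schwartz--Zippel lemma, $p^*$ occurs with high probability.
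We assume this from now on, so that $p_i^*=\rho_i/2$ for all $i$.

Call an edge $uv$ \emph{active} on a subspace $L$ if the coordinate functionals $\chi_u$ and $\chi_v$ are linearly independent on $L$.
Among the edges of $E_i$ that are active on $L_{i-1}$, choose a maximal matching $M_i$ greedily in a fixed order.
Assign each of these active edges to one of its ends that is covered by $M_i$.
For each vertex $r$ covered by $M_i$, form the star $(\chi_r,y_{i,r})$ of class $i$, where $y_{i,r}=\sum\pm x_{rv}\chi_v$.
The sum is over the edges $rv$ assigned to $r$, and the signs follow the orientation.

The matrix $T_i'=\sum_r\chi_r\wedge y_{i,r}$ differs from $T_i$ only by the terms of inactive edges, and these terms vanish on $L_{i-1}\times L_{i-1}$.
Hence $T_1',\dots,T_k'$ define the same subspaces $L_i$.
By Claim~\ref{cl:radical} and \eqref{eq:pf}, some matching of the stars has profile $p^*$.
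It remains to count the stars and to compute them.

\begin{claim}\label{cl:count}
$\sum_i|M_i|\le n(1+\log_2n)$.
\end{claim}

\begin{proof}
We first show that no edge $uv\in E_i$ is active on $L_i$.
Otherwise, apply Claim~\ref{cl:radical} to the sequence $T_1,\dots,T_i,\chi_u\wedge\chi_v$.
The vector $(p_1^*,\dots,p_i^*,1)$ occurs.
By \eqref{eq:pf}, there is a matching that consists of $uv$ and $p_j^*$ other edges of $E_j$ for each $j\le i$.
Its profile is larger than $p^*$, a contradiction.

For a subspace $L$, call a vertex $v$ \emph{dead} if $\chi_v$ vanishes on $L$.
Partition the other vertices into \emph{groups} of vertices whose functionals are proportional on $L$.
When $L$ shrinks, dead vertices stay dead, and groups only merge or die as a whole.
An edge of $M_i$ joins two different groups of $L_{i-1}$ and is inactive on $L_i$.
So, in passing to $L_i$, one of its ends dies or the group of one of its ends at least doubles.
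Charge the edge to such an end.
Since $M_i$ is a matching, a vertex is charged at most once for each $i$, and hence at most $1+\log_2n$ times in total.
\end{proof}

Keeping a basis of each $L_i$ would be too slow, so we only compute random vectors of it on demand.
We store the current subspace as $L=\ker A$, where $A$ has $c$ independent rows.
Choose random vectors $\gamma_1,\dots,\gamma_n\in K^n$ once, independently of the coefficients $x_e$.
If $A\,(\gamma_1,\dots,\gamma_c)$ is nonsingular, then for each $j>c$ there is a unique vector
\[
u_j^{(c)}\in L\cap\bigl(\gamma_j+\operatorname{span}(\gamma_1,\dots,\gamma_c)\bigr).
\]
The \emph{$b$-sample} of $L$ is the matrix with the columns $u_j^{(c)}$ for $c<j\le\min\{n,c+b\}$.

Fix $L$ and at most $b$ functionals, independently of the vectors $\gamma_j$, and let $\rho$ be the rank of these functionals on $L$.
Append to $A$ a set of $\rho$ of them that is independent on $L$.
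The resulting matrix times $(\gamma_1,\dots,\gamma_{c+\rho})$ is singular with probability at most $n/|K|$.
The same bound holds for $A\,(\gamma_1,\dots,\gamma_c)$.
If both products are nonsingular, the Schur complement shows that the functionals have rank $\rho$ on the $b$-sample as well.

The subspaces $L_i$ and the stars depend only on the coefficients $x_e$.
By a union bound, we may therefore assume the following.
All samples of all $L_i$ are defined.
The two functionals of each edge of $E_i$ keep their rank on the $2$-sample of $L_{i-1}$.
The $b_i=4|M_i|$ vectors of the stars of class $i$ keep their rank on the $b_i$-sample of $L_{i-1}$.

\begin{claim}\label{cl:sample}
While batches of independent rows are appended to $A$, a $b$-sample can be produced on request in $O(nb^{\omega-1})$ operations, with $O(n^\omega\log n)$ further operations in total.
\end{claim}

\begin{proof}
For each level $h=0,\dots,\lceil\log_2n\rceil$, store a value $c_h$ that $c$ had at some time, together with the $2^{h+1}$-sample of that time.
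Initially $c_h=0$.
We maintain $c-c_h\le2^h$, which always holds at the top level.

Level $h$ yields the current $2^h$-sample as follows.
Let $A'$ consist of the last $c-c_h$ rows of $A$, and let $U$ consist of the stored vectors $u_j^{(c_h)}$ with $c_h<j\le c$.
The matrix $A'U$ is a Schur complement in $A\,(\gamma_1,\dots,\gamma_c)$, so it is nonsingular, and
\[
u_j^{(c)}=u_j^{(c_h)}-U(A'U)^{-1}A'u_j^{(c_h)}\qquad(c<j\le\min\{n,c+2^h\}).
\]
All vectors on the right are stored, because $c+2^h\le c_h+2^{h+1}$.
The computation costs $O(n2^{h(\omega-1)})$.

After each batch we go through the levels from the top down.
If $c-c_h>2^h$, we set $c_h=c$ and obtain the new $2^{h+1}$-sample from level $h+1$.
Since $c\le n$, this happens at most $n/2^h$ times at level $h$, at a total cost of $O(n^\omega)$ for that level.
\end{proof}

We now process the classes in order.
We keep a current $2$-sample, which is recomputed only when $L$ changes.
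It decides whether an edge is active in $O(1)$ operations.
This gives $M_i$ and the stars of class $i$ in $O(|E_i|+nb_i)$ operations.
If $M_i=\emptyset$, then $L_i=L_{i-1}$.

Otherwise, let $Q$ be the $b_i$-sample of $L_{i-1}$.
Using the stars as a factorization of $T_i'$, compute $T_i'Q$ and $Q^\T T_i'Q$, and find a column basis of the latter.
The vectors of the stars, taken together as a linear map, have the same image on the span of $Q$ as on $L_{i-1}$.
Hence $Q^\T T_i'Q$ has rank $\rho_i$.
The corresponding $\rho_i$ columns of $T_i'Q$, viewed as functionals, are independent on $L_{i-1}$ and vanish on $L_i$.
Appending them to $A$ therefore gives $L_i$.

A class with $M_i\ne\emptyset$ thus costs $O(|E_i|+nb_i^{\omega-1})$.
We have $b_i\le2n$, and $\sum_ib_i=O(n\log n)$ by Claim~\ref{cl:count}.
Together with Claim~\ref{cl:sample} and $|E|\le n^2$, this gives $O(n^\omega\log n)$ field operations and $O(n\log n)$ stars.
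We abort if either bound is exceeded, which can happen only if one of the assumed events fails.
\qed

\section{Concluding Remarks}
We have shown that the range of the weights is no obstacle to fast algebraic algorithms for linear matroid parity.
Small integer weights and lexicographic weights are two cases of one theorem, and the threshold $2$ of \cite{BKYY} reappears as the precision at which the computation is stable.
Some assumption on the matroid is necessary for an exact algorithm, because the unweighted problem requires exponentially many queries to a general independence oracle \cite{JK}.
In that model, an approximation scheme for the weighted problem was obtained recently \cite{Settling}.

Three questions remain open here.
First, Theorem~\ref{thm:graph} treats only lexicographic weights.
Can a maximum-weight matching of a graph be found in $\tO(Wn^\omega)$ time for every precision $W$?
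Second, can the factor $W$ in Theorem~\ref{thm:parity} be replaced by a power of $\log W$?
Lemma~\ref{lem:stable} bounds the exponents that must be kept, but for arbitrary weights exponentially many of them may remain.
Third, can the same bounds be attained deterministically, or for lexicographic optimization over parity bases?

\end{document}
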